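# Uniform Mean-Squared Improvement of the Good–Turing Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Good–Turing estimator of the missing mass is admissible on an infinite alphabet, but not on an alphabet of known size $m$. We determine how much can then be gained. For $n$ samples, with $m\to\infty$ and $m=o(n\ln n)$, its mean-squared error can be lowered, at all distributions simultaneously, by $(4\pi^2-o(1))(\ln m/m)^2$ times its second moment. A matching lower bound shows that no estimator improves on the constant $4\pi^2$. Once $m$ is of order $n\ln n$, the uniform gain is only $O(n^{-2})$.

## I. Introduction

### A. Background

Draw $X=(X_1,\dots,X_n)$ independently from a distribution $p$ on an alphabet $S$ of $m$ symbols; zero probabilities are allowed. Let $f_s$ be the count of $s$, and let $N_k=\#\{s:f_s=k\}$. The missing mass and its Good–Turing estimator [1] are
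$$M_0=\sum_s p_s\,\mathbb I(f_s=0),\qquad \widehat M=\frac{N_1}{n}.$$
For an estimator $T=T(X)$ put $\mathrm{MSE}_p(T)=\mathbf E_p(T-M_0)^2$. Skorski [2] proved that
$$\mathrm{MSE}_p(\widehat M)=\frac1n\left(\frac{2\mathbf EN_2}{n}+\frac{\mathbf EN_1}{n}\Big(1-\frac{\mathbf EN_1}{n}\Big)\right)+O(n^{-2})\tag{1}$$
uniformly in $p$, and maximized this expression for each alphabet size.

The estimator $\widehat M$ makes no use of $m$. We ask how far an estimator that knows $m$ can lower (1) without losing at any distribution. Define the *gain* $\Gamma_p(T)=\mathrm{MSE}_p(\widehat M)-\mathrm{MSE}_p(T)$. Nothing can be gained at a point mass, so we measure the gain against the size of $\widehat M$:
$$\kappa(n,m)=\sup\big\{\kappa:\ \text{some }T\text{ has }\Gamma_p(T)\ge\kappa\,\mathbf E_p\widehat M^2\text{ for all }p\text{ on }S\big\}.\tag{2}$$

### B. Related Work

The closest result is due to Cohen and Sackrowitz [3]. They showed that $\widehat M$ is inadmissible when the number of species has a known bound, and admissible when it may be infinite. To our knowledge, not even the order of the best uniform improvement was known.

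The worst-case risk was studied in [4], [5], [2]. Recently Yi and You [6] proved that $\widehat M$ attains the unrestricted minimax risk $(0.608\ldots+o(1))/n$, and found better estimators for nearly uniform populations. Zhang [7] proved first-order efficiency in Poisson mixtures. These lower bounds have precision $o(1/n)$, whereas ours must resolve terms close to $n^{-2}$. Other alternatives to $\widehat M$ are proposed in [8], [9].

Several of our tools are borrowed. The tangent correction and the squared-cosine prior come from the bounded normal mean problem [10], [11], and the Bessel analogue from its Poisson version [12]. Bounded normal means also arise in [6], for a different parameter. Our risk identity follows Stein's method [13], and our Bayesian argument follows the van Trees inequality [14]. The scale $n\ln n$ and the use of oscillating functions and their dual measures are familiar from the estimation of the unseen [15]–[17]. The latent time in Section IV-B is standard for normalized random measures [18].

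### C. Our Contribution

- We construct an estimator that dominates $\widehat M$ at every distribution, by a margin with no additive error term.
- We bound the gain of an arbitrary estimator near every distribution that leaves a fixed fraction of the alphabet unused.
- The two bounds give $\kappa(n,m)$ with its sharp constant. They show that, for $m\to\infty$, $n^2\kappa(n,m)$ diverges exactly when $m=o(n\ln n)$.

## II. Results

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(n,m)$ with
$$m\to\infty,\qquad m=o(n\ln n).\tag{3}$$
This implies $m/\ln m=o(n)$. There is no upper bound on $n$ in terms of $m$.

### A. Dominating the Good–Turing Estimator

The first result lowers (1) at all distributions at once.

**Theorem 1.** Fix $\varepsilon>0$. There are estimators $T$, depending only on $n$, $m$ and $(N_k)_{k\ge1}$, such that eventually every $p$ on $S$ satisfies
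$$\mathrm{MSE}_p(T)\le \mathrm{MSE}_p(\widehat M)-(4\pi^2-\varepsilon)\Big(\frac{\ln m}{m}\Big)^2\,\mathbf E_p\widehat M^2 .\tag{4}$$

### B. Lower Bound for All Estimators

The converse is local, and it allows the estimator to be tuned to the centre $q$.

**Theorem 2.** For each $\varepsilon\in(0,1)$ there is a constant $C$ such that eventually the following holds. Let $q$ have support size $m_0\le(1-\varepsilon)m$, and let $T$ be any estimator. Then some $p$ on $S$ satisfies both
$$\max_{k\ge1}|\mathbf E_pN_k-\mathbf E_qN_k|\le \frac{Cm}{\ln m}\tag{5}$$
and
$$\mathrm{MSE}_p(T)\ge \mathrm{MSE}_p(\widehat M)-(4\pi^2+\varepsilon)\Big(\frac{\ln m}{m-m_0}\Big)^2(\mathbf E_q\widehat M)^2-\frac C{n^2}.\tag{6}$$

### C. Exact Margin and Its Threshold

**Corollary 1.** Under (3),
$$\kappa(n,m)=(1+o(1))\Big(\frac{2\pi\ln m}{m}\Big)^2 .$$
If instead $n,m\ge2$ and $m\ge c\,n\ln n$ for a fixed $c>0$, then $\kappa(n,m)=O(n^{-2})$.

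The same answer appears without the normalization in (2), even when losses are permitted at distributions with little missing mass. Put $\Gamma^*(c)=\sup_T\inf\{\Gamma_p(T):\mathbf E_p\widehat M\ge c\}$.

**Corollary 2.** Assume (3).

(a) For fixed $c\in(0,\frac16]$, we have $\Gamma^*(c\min\{1,\frac mn\})=\Theta\big((\ln m/\max\{m,n\})^2\big)$.

(b) If $n=o(m)$, then $\Gamma^*(c)=(1+o(1))(2\pi c\ln m/m)^2$ for every fixed $c\in(0,1)$.

The constant has the following informal explanation. Adding many symbols of tiny probability, or *dust*, creates singletons and no repeats. With $m$ symbols one can imitate dust worth about $L=m/\ln m$ singletons, and no more. The amount of dust therefore behaves like a mean confined to an interval of length $L$, a constraint that is worth $4\pi^2/L^2$ at unit variance [10], [11].

## III. Preliminaries

Write $\lambda_s=np_s$, $\nu=\mathbf EN_1$, $\xi=N_1-nM_0$ and $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$. For $T=\widehat M-h/n$ we have
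$$n^2\Gamma_p(T)=2\mathbf E[\xi h]-\mathbf E[h^2].\tag{7}$$
Implied constants may depend on fixed parameters, but never on $n,m,p,q$. We assume $n\ge5$, so that $(1-p_s)^{n-2}\le e^{-\lambda_s/2}$.

**Lemma 1 (Standard Facts).**

(a) For each $j$, the indicators $\mathbb I(f_s\le j)$, $s\in S$, are negatively associated. Hence their covariances are nonpositive and their sum obeys Hoeffding's inequality [19].

(b) The total variation distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poi}(nx)$ is at most $x$ [20].

(c) $|P_k'(\lambda)|=O(\min\{1,1/\lambda\})$ uniformly in $k$.

For (c), use $P_k'=P_{k-1}-P_k$. Fourier inversion bounds its modulus by $\int_{-\pi}^{\pi}|y|e^{-\lambda(1-\cos y)}dy$.

A superscript "$-$" marks a quantity computed from $X_1,\dots,X_{n-1}$. Thus $\nu=n\mathbf EM_0^-$. Put
$$M_1^-=\sum_sp_s\mathbb I(f_s^-=1),\qquad Q=n\sum_sp_s^2\,\mathbb I(f^-_s=0).$$
Since $N_1=\#\{s:f_s\le1\}-\#\{s:f_s\le0\}$, Lemma 1(a) gives, for $y>0$,
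$$\|N_1-\nu\|_2+\|nM_0^--\nu\|_2=O(\sqrt m),\qquad \mathbf P(N_1>\nu+y)\le2e^{-y^2/(2m)}.\tag{8}$$
Each of $\mathbf EM_0^-$, $\mathbf EM_1^-$, $\mathbf EQ$ and $\operatorname{Var}Q$ is at most $\sum_sp_s(1+\lambda_s)^2(1-p_s)^{n-2}$. Splitting this sum at a large fixed value of $\lambda_s$ shows that
$$\|Q\|_2=O(1),\qquad\text{and}\qquad \mathbf E[M_0^-+M_1^-]+\|Q\|_2\to0\ \text{ if }\nu=o(n).\tag{9}$$

**Lemma 2 (Leave-One-Out Identity).** Let $h$ be a function of $(N_k)_{k\ge1}$, and let $h^+$ be its value at $(N_1^-+1,N_2^-,\dots)$. Then
$$\mathbf E[\xi h]=n\mathbf E[M_0^-(h^+-h)]+\mathbf E[Qh^+].$$

*Proof.* Call $X_n$ new if it differs from $X_1,\dots,X_{n-1}$. By exchangeability, $\mathbf E[N_1h]=n\mathbf E[\mathbb I(X_n\text{ new})h^+]=n\mathbf E[M_0^-h^+]$. Since $M_0=M_0^--p_{X_n}\mathbb I(X_n\text{ new})$, we also have $n\mathbf E[M_0h]=n\mathbf E[M_0^-h]-\mathbf E[Qh^+]$. Subtract. ∎

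The next two lemmas are proved in Sections IV-D and IV-E. On $\mathbb R^3$, with coordinates $(v,a,b)$, let $\partial$ be the derivative in the direction $\mathbf 1=(1,1,1)$. For $0<t\le1$ define the closed set
$$\mathcal C_t=\Big\{0\le a\le\min\{v,4\},\quad (1+t)|b|\le2\sqrt{v\min\{a,4-a\}}+(1-t)v\Big\}.$$

**Lemma 3 (Differential Inequality).** For each $\gamma\in(0,\pi^2/4)$ there are $t\in(0,1)$, constants $\eta,v_0,K>0$ and a smooth $\varphi:\mathbb R^3\to\mathbb R$, bounded together with its first two derivatives, such that:

(i) $\varphi=\eta$ for $v\le v_0$;

(ii) $\varphi=\psi(a)$ for $v\ge K$, where $2\psi'-\psi^2>\gamma$ on $[0,4]$;

(iii) $2\partial\varphi+2\varphi/v-\varphi^2>\gamma$ on $\mathcal C_t\cap\{v>0\}$.

**Lemma 4 (Imitating Dust).** Fix $\beta\in(0,\frac1{10})$. For large $\tau$ there is a signed measure $H$ on $[0,\tau^2]$ with
$$\int dH=0,\qquad\int d|H|\le2\tau,\qquad\int\mu\,d|H|(\mu)=O(1),$$
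for which the remainders defined by
$$\int P_k(u\mu)\,dH(\mu)=u\,\mathbb I(k=1)-u\,\mathbb I(k=0)+r_u(k)$$
satisfy, uniformly in $k\ge0$ and $u\in[\frac12,1+\beta]$,
$$|r_u(k)|=O\Big(\sqrt\tau\,\exp\Big(-\frac{(1-2\beta)^2}{2+3\beta}\,\tau\Big)\Big).\tag{10}$$

## IV. Proofs

### A. Proof of Theorem 1

#### 1) The Estimator

Fix $\gamma\in(0,\pi^2/4)$ and $\beta\in(0,1)$ with $16\gamma(1-\beta)^4\ge4\pi^2-\varepsilon$. Take $t$ and $\varphi$ from Lemma 3, and set
$$\tau=(1-\beta)^2\ln m,\qquad \omega=4\tau/m,\qquad B=m^{(1-\beta)/2}.$$
For $y\in[0,1]$ define $c_y(k)$ by
$$\sum_{k\ge0}c_y(k)\frac{\lambda^k}{k!}=e^{(1-\beta)\lambda}\cos\big(2y\sqrt{\tau\lambda}\big).\tag{11}$$
Let
$$g(k)=\Big(4\tau\,\mathbb I(k=1),\ \ 2\big(c_0(k)-c_1(k)\big),\ \ \frac{2(c_t(k)-c_1(k))}{1-t^2}\Big).$$
Then $g(0)=0$ and $g(1)=4\tau\mathbf 1$. Our estimator is
$$T=\widehat M\,\big(1-\omega\varphi(Z)\big),\qquad Z=\frac1m\sum_{k\ge1}g(k)N_k .$$
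In (7) this means $h=\omega N_1\varphi(Z)$. It suffices to prove that eventually, for all $p$,
$$n^2\Gamma_p(T)\ge\gamma\,\omega^2\,\mathbf EN_1^2.\tag{12}$$

#### 2) Concentration

On the circle $|\lambda|=k$, with $\sigma=|\sin(\frac12\arg\lambda)|$, the right side of (11) has modulus at most
$$\exp\big((1-\beta)k(1-2\sigma^2)+2\sigma\sqrt{\tau k}\big)\le e^{(1-\beta)k+\tau/(2-2\beta)}=Be^{(1-\beta)k}.$$
Cauchy's estimate and $k!\le e\sqrt k(k/e)^k$ therefore give $|g(k)|=O(Be^{-\beta k/2})$.

With $x=2\sqrt{\tau\lambda}$, the Poisson mean of $g$ is
$$F(\lambda)=\Big(x^2e^{-\lambda},\ \ 2(1-\cos x)e^{-\beta\lambda},\ \ \frac{2(\cos tx-\cos x)}{1-t^2}e^{-\beta\lambda}\Big).$$
The Poisson mean of $\Delta g(k)=g(k+1)-g(k)$ is $F'(\lambda)$. Put
$$\bar Z=\frac1m\sum_sF(\lambda_s),\qquad D=\sum_sp_s\,\Delta g(f_s^-).$$

Let $\chi$ be a coordinate of $g$ or $\Delta g$, and write $\chi(k)=\sum_j(\chi(j)-\chi(j+1))\mathbb I(k\le j)$. For weights $w_s\ge0$, Lemma 1(a) bounds the standard deviation of $\sum_sw_s\chi(f_s^-)$ by
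$$O(B)\sum_{j\ge0}e^{-\beta j/2}\Big(\sum_sw_s^2\,\mathbf P(f_s^-\le j)\Big)^{1/2}.$$
For $w_s=1/m$ this is $O(B/\sqrt m)=o(1)$. For $w_s=p_s$ it is $O(B/\sqrt n)=o(1)$, because
$$p_s\mathbf P(f_s^-\le j)=\mathbf E[f_s\mathbb I(f_s\le j+1)]/n\le(j+1)/n.$$

By Lemma 1(b) and the decay of $\chi$, the mean $\mathbf E\chi(f_s^-)$ differs from the $\mathrm{Poi}(\lambda_s)$ mean by $O(B\min\{p_s,e^{-c\lambda_s}\})$ for some $c>0$. This is $O(B/\sqrt m)$, since $p_s>m^{-1/2}$ forces $\lambda_s\ge\sqrt m/\ln m$.

Finally, for $i=2,3$ we have $|F_i'(\lambda)|=O(1+\sqrt{\tau/\lambda})$. By Cauchy–Schwarz and (3),
$$\sum_sp_s|F_i'(\lambda_s)|=O\big(1+\sqrt{\tau m/n}\big)=o(\tau).$$
Altogether,
$$\|Z^--\bar Z\|_2=o(1),\qquad D_1=4\tau(M_0^--M_1^-),\qquad \|D_2\|_2+\|D_3\|_2=o(\tau).\tag{13}$$

#### 3) Passing to a Limit

Suppose that (12) fails along a sequence of triples $(n,m,p)$. Then $\nu>0$, since otherwise $h=0$ and (12) holds. The coordinates $\bar Z_2,\bar Z_3$ are bounded, and $\bar Z_1=\omega\nu+o(1)$. On a subsequence,
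$$\bar Z\to z_*=(v_*,a_*,b_*),\qquad v_*=\lim\omega\nu\in[0,\infty],\qquad a_*\in[0,4].$$

We claim that $z_*\in\mathcal C_t$ if $v_*<\infty$. For every $L>0$,
$$\frac1m\sum_s\big(e^{-\beta\lambda_s}-e^{-\lambda_s}\big)\le \frac{e^L\bar Z_1}{4\tau}+e^{-\beta L},$$
so the left side tends to zero. Let the random variable $x$ equal $2\sqrt{\tau\lambda_s}$ with probability $e^{-\lambda_s}/m$ for each $s$, and zero otherwise. Then
$$\bar Z=\mathbf E\Big(x^2,\ 2(1-\cos x),\ \frac{2(\cos tx-\cos x)}{1-t^2}\Big)+o(1).$$
This expectation lies in $\mathcal C_t$, by Cauchy–Schwarz and the inequalities
$$2(1-\cos x)\le \min\{x^2,4\},\qquad \sin^2x\le2(1\pm\cos x),$$
$$|\cos tx-\cos x|\le(1-t)|x\sin x|+\tfrac12(1-t)^2x^2.$$
The claim follows. We now derive a contradiction for every value of $v_*$.

#### 4) Many Singletons: $v_*>0$

Here $\nu$ is at least of order $m/\tau$. Put $W=nM_0^-(N_1^-+1)/\nu^2$. From (8) and $N_1^-\le m$ we get $\|W-1\|_2=O(m^{3/2}/\nu^2)\to0$. Also $N_1/\nu$ and $nM_0^-/\nu$ tend to $1$ in $L^2$.

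Write
$$h^+-h=\omega(N_1^-+1)\big[\varphi(Z^-+\omega\mathbf 1)-\varphi(Z)\big]+\omega(N_1^-+1-N_1)\varphi(Z).$$
We have $Z-Z^-=\Delta g(f^-_{X_n})/m=O(B/m)$ and $B^2/m^2=o(\omega)$. By Taylor's formula, the conditional mean of the square bracket given $X_1,\dots,X_{n-1}$ is
$$\omega\Big(\partial\varphi(Z^-)-\frac{\nabla\varphi(Z^-)\cdot D}{4\tau}+o(1)\Big),$$
with a uniform remainder. Lemma 2 and (7) now give
$$\begin{aligned}\frac{n^2\Gamma_p(T)}{(\omega\nu)^2}={}&2\,\mathbf E\Big[W\Big(\partial\varphi(Z^-)-\frac{\nabla\varphi(Z^-)\cdot D}{4\tau}\Big)\Big]-\mathbf E\Big[\frac{N_1^2}{\nu^2}\varphi(Z)^2\Big]\\&+\frac2{\omega\nu}\mathbf E\Big[\frac{nM_0^-}{\nu}(N_1^-+1-N_1)\varphi(Z)\Big]+O\Big(\frac{\|Q\|_2}{\omega\nu}\Big)+o(1).\end{aligned}\tag{14}$$
The terms with $D_2$ and $D_3$ tend to zero by (13).

If $v_*<\infty$, then $\nu=o(n)$. By (9), each of $\|D_1\|_2/\tau$, $\|Q\|_2$ and $\mathbf P(N_1\ne N_1^-)=\mathbf E[M_0^-+M_1^-]$ tends to zero. So (14) converges to $(2\partial\varphi+2\varphi/v-\varphi^2)(z_*)$, which exceeds $\gamma$ by Lemma 3(iii).

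If $v_*=\infty$, the second line of (14) tends to zero. Moreover $D_1/\tau$ is bounded, and $\partial_v\varphi(Z^-)=0$ with probability tending to one. So (14) converges to $(2\psi'-\psi^2)(a_*)$, which exceeds $\gamma$ by Lemma 3(ii).

Since $\mathbf EN_1^2\sim\nu^2$, both cases contradict the failure of (12).

#### 5) Few Singletons: $v_*=0$

Fix $v_1\in(0,v_0]$ with $(\eta^2+\gamma)v_1\le\eta$, and let $\mathcal E=\{\omega N_1>v_1\}$. By (8), $\mathbf P(\mathcal E)\le2e^{-cm/\tau^2}$ for some $c>0$.

We also need a bound that vanishes with $\nu$. Using $1-p_s-p_{s'}\le(1-p_s)(1-p_{s'})$ and then Jensen's inequality,
$$\mathbf E[N_1(N_1-1)]\le n^2\Big(\sum_sp_s(1-p_s)^{n-2}\Big)^2\le n^2(\nu/n)^{2(n-2)/(n-1)}.$$
For $\nu\le1$ this gives $\mathbf P(\mathcal E)\le3\nu^{3/2}$, and that bound is trivial for $\nu>1$. Combining the two bounds with exponents $\frac16$ and $\frac23$ yields $\mathbf P(\mathcal E)^{5/6}=O(\nu m^{-4})$. Consequently
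$$\mathbf E[|\xi|\,\mathbb I_{\mathcal E}]\le m\mathbf P(\mathcal E)+\sum_s\lambda_se^{-\lambda_s/6}\,\mathbf P(\mathcal E)^{5/6}=O(\nu m^{-3}).$$

Next, $N_1^-+1-N_1\ge\mathbb I(X_n\text{ not new})$, and Lemma 1(a) gives $n\mathbf E(M_0^-)^2\le\nu^2/n+\mathbf EQ$. Applying Lemma 2 to the function $N_1$,
$$\mathbf E[\xi N_1]\ge n\mathbf E[M_0^-(1-M_0^-)]+\mathbf EQ\ge\nu-\nu^2/n=(1-o(1))\nu.$$
Outside $\mathcal E$ we have $h=\eta\omega N_1$, and everywhere $|h|+\omega N_1=O(\tau)$. Therefore
$$2\mathbf E[\xi h]\ge(2\eta-o(1))\,\omega\nu,\qquad \mathbf Eh^2+\gamma\omega^2\mathbf EN_1^2\le\big((\eta^2+\gamma)v_1+o(1)\big)\omega\nu .$$
By (7) and the choice of $v_1$, inequality (12) eventually holds. This last contradiction proves the theorem. ∎

### B. Proof of Theorem 2

#### 1) The Prior

Fix a small $\beta>0$, and set
$$\tau=\frac{1+2\beta}{(1-2\beta)^2}\ln m,\qquad A=\frac{(1-\beta)(m-m_0)}{2\tau},\qquad A_0=(1-\beta)A.$$
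Take $H$ from Lemma 4. By (10), for $u\in[\frac12,1+\beta]$,
$$\sup_kr_u(k)^2=O\big(\tau\,m^{-1-\beta/(2+3\beta)}\big).\tag{15}$$
Call a quantity *negligible* if it is $O(m^{-j})$ for every fixed $j$.

We assign a rate $\mu_s$ to each symbol and put $p_s=\mu_s/\Lambda$, where $\Lambda=\sum_s\mu_s$. Symbols with $nq_s>\tau^2$ receive the rate $nq_s$. One symbol outside the support of $q$, the *anchor*, receives the rate $n/\tau^2$. Let $I$ be the set of all remaining symbols.

Draw $\theta$ from the density
$$\Pi(\theta)=\frac1{A_0}\cos^2\frac{\pi\theta}{2A_0},\quad|\theta|\le A_0,\qquad\text{for which}\quad\int\frac{\Pi'^2}{\Pi}=\frac{\pi^2}{A_0^2}.$$
Given $\theta$, draw $(\mu_s)_{s\in I}$ independently from $G_\theta/\#I$, where
$$G_\theta=\sum_{s\in I:\,q_s>0}\delta_{nq_s}+A|H|+\theta H+\frac m{\tau^4}\,\mathrm{Unif}[0,40\tau^2]+d\,\delta_0 .$$
Here $d$ makes the total mass equal to $\#I$. It does not depend on $\theta$, and
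$$d\ge\beta(m-m_0)-1-m\tau^{-4}\ge\beta\varepsilon m/2.$$
Thus $G_\theta$ is a positive measure, with $G_\theta\ge\beta A|H|$. The terms after the first sum form a positive measure whose first moment is $O(m/\tau)$.

Generate the sample from independent Poisson processes with rates $\mu_s$. Let $X$ list the labels of the first $n$ arrivals, and let $U$ be the time of the $n$-th arrival. Given the rates, $X$ is an i.i.d. sample from $p$, and $\Lambda U\sim\mathrm{Gamma}(n,1)$ is independent of $X$.

#### 2) The Prior Stays Near $q$

Put $\delta=\tau^{-2}+m/(n\tau)$. Then $\delta=o(1)$ and $\delta\min\{m,n\}=O(m/\tau)$. The conditional mean $\bar\Lambda=\mathbf E[\Lambda\mid\theta]$ equals $n(1+O(\delta))$.

Given $\theta$, Hoeffding's inequality and the Gamma tail bound show that
$$|\Lambda-\bar\Lambda|\le\tau^3\sqrt m,\qquad|\Lambda U-n|\le\tau\sqrt n,$$
except with probability $O(e^{-c\tau^2})$, which is negligible. Recall that $m=o(n\tau)$. Outside this exceptional event,
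$$n/\Lambda=1+O(\delta),\qquad U\in J_\theta:=\{u:|u-n/\bar\Lambda|\le\tau^4/\sqrt n\}.\tag{16}$$
Every $u\in J_\theta$ is $1+O(\delta)$, so $J_\theta\subset[\frac12,1+\beta]$.

When $n/\Lambda=1+O(\delta)$, Lemma 1(b,c) gives, uniformly in $k\ge1$,
$$\mathbf E_pN_k=\sum_sP_k(\mu_s)+O(m/\tau),\qquad \mathbf E_qN_k=\sum_sP_k(nq_s)+O(1).$$
Since $P_k(\mu)\le\mu/k$, the conditional mean of $\sum_{s\in I}P_k(\mu_s)$ is $\sum_{s\in I}P_k(nq_s)+O(m/\tau)$. By Hoeffding's inequality, the deviations from these means are at most $m/\tau$ for all $k\le m$, except with negligible probability. For $k>m$ both sums over $I$ are $O(\tau^2)$. Hence (5) fails only with negligible prior probability.

#### 3) Reduction to a Posterior Mean

For every $p$ we have $\|nM_0\|_4\le\sum_s\lambda_se^{-\lambda_s/4}=O(m)$. Projecting $T$ onto $[0,m^2/n]$ therefore increases its risk by at most
$$\mathbf E(M_0-m^2/n)_+^2\le n^{-2}m^{-4}\,\mathbf E(nM_0)^4=O(n^{-2}).$$
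So we may assume $|h|\le m^2$, and then $n^2|\Gamma_p(T)|=O(m^4)$ for every $p$.

From now on, expectations and norms include the prior. By (7), the prior mean of $n^2\Gamma_p(T)$ is at most $\|\mathbf E[\xi\mid X]\|_2^2$. We will show that, with $\nu_q=\mathbf E_qN_1$,
$$\|\mathbf E[\xi\mid X]\|_2\le\pi\nu_q/A_0+O(1).\tag{17}$$
Conditioning the prior on (5) changes the mean of $n^2\Gamma_p(T)$ by $o(1)$. Thus (17) yields a distribution $p$ satisfying (5) and
$$n^2\Gamma_p(T)\le(1+\beta)\frac{\pi^2\nu_q^2}{A_0^2}+O(1)=\frac{(1+\beta)(1+2\beta)^2}{(1-\beta)^4(1-2\beta)^4}\Big(\frac{2\pi\nu_q\ln m}{m-m_0}\Big)^2+O(1).$$
For small $\beta$ this is (6). It remains to prove (17).

#### 4) The Error Is Almost a Score

Write $\xi=\sum_s\xi_s$, where $\xi_s=\mathbb I(f_s=1)-\lambda_s\mathbb I(f_s=0)$. Then $\mathbf E_p\xi_s^2\le(\lambda_s+\lambda_s^2)e^{-\lambda_s/2}=O(1)$. For $s\notin I$, (16) gives $\lambda_s\ge\tau^2/2$. So $\sum_{s\notin I}\xi_s$ is negligible in $L^2$.

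Given the rates, the joint density of $(X,U)$ is
$$\frac{u^{n-1}}{(n-1)!}\prod_s\mu_s^{f_s}e^{-u\mu_s}.\tag{18}$$
Let $N_k^I=\#\{s\in I:f_s=k\}$ and $\bar N_k=\int P_k(U\mu)\,dG_\theta(\mu)$. By (18), an unseen symbol $s\in I$ has $\mathbf E[U\mu_s\mid\theta,X,U]=\bar N_1/\bar N_0$. Also $\lambda_s=\mathbf E[U\mu_s\mid(\mu_{s'})_{s'},X]$. Therefore
$$\mathbf E\Big[\sum_{s\in I}\xi_s\,\Big|\,X\Big]=\mathbf E\big[N_1^I-N_0^I\bar N_1/\bar N_0\,\big|\,X\big].$$

Integrate the rates out of (18) and take the logarithmic derivative in $\theta$. The resulting score is
$$\mathcal S=\sum_{s\in I}\frac{\partial_\theta\bar N_{f_s}}{\bar N_{f_s}}=U\Big(\frac{N_1^I}{\bar N_1}-\frac{N_0^I}{\bar N_0}\Big)+R,\qquad R=\sum_{s\in I}\frac{r_U(f_s)}{\bar N_{f_s}}.$$
With $\tilde\nu=\bar N_1/U=\int\mu e^{-U\mu}dG_\theta$, this reads
$$N_1^I-N_0^I\bar N_1/\bar N_0=\tilde\nu\mathcal S-\tilde\nu R.\tag{19}$$
Since $\Pi$ vanishes at $\pm A_0$, integration by parts in $\theta$ gives
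$$\mathbf E[\tilde\nu\mathcal S\mid X,U]=-\mathbf E\big[\partial_\theta\tilde\nu+\tilde\nu\,\Pi'(\theta)/\Pi(\theta)\,\big|\,X,U\big].$$
Here $|\partial_\theta\tilde\nu|\le\int\mu\,d|H|=O(1)$. Conditional expectation is a contraction in $L^2$, so
$$\|\mathbf E[\xi\mid X]\|_2\le\|\tilde\nu\,\Pi'/\Pi\|_2+\|\tilde\nu R\|_2+O(1).\tag{20}$$

Always $\tilde\nu\le40m\tau^2$. When $U\in J_\theta$,
$$\tilde\nu\le\sum_snq_se^{-Unq_s}+O(m/\tau)=\nu_q+O(m/\tau),$$
by Lemma 1(b), $U=1+O(\delta)$ and $\sum_s(nq_s)^2e^{-nq_s/2}=O(\min\{m,n\})$. The exceptional probability in (16) is negligible uniformly in $\theta$. Hence the first term of (20) is at most
$$(\nu_q+O(m/\tau))\,\pi/A_0=\pi\nu_q/A_0+O(1).$$

#### 5) The Remainder Is Small

From $G_\theta\ge\beta A|H|$ we get $|\mathcal S|\le m/(\beta A)=O(\tau)$. Also $\bar N_1/\bar N_0\le m/d=O(1)$. So (19) gives $|\tilde\nu R|=O(m\tau^3)$, and the event $U\notin J_\theta$ contributes negligibly to $\|\tilde\nu R\|_2$.

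Fix $\theta$. Let $\mathbf E_u$ refer to the counts at a fixed time $u$, with $R$ and $\bar N_k$ evaluated at $U=u$. These counts are independent, and those in $I$ have law $(\bar N_k/\#I)_k$. Summing (18) over the orderings of the sample gives
$$\mathbf E[R^2\,\mathbb I(U\in J_\theta)\mid\theta]=\int_{J_\theta}\frac nu\,\mathbf E_u\Big[R^2\,\mathbb I\Big(\sum_sf_s=n\Big)\Big]du .$$
The anchor count is Poisson with mean $un/\tau^2$, so its point probabilities are $O(\tau/\sqrt n)$. It does not enter $R$, and $J_\theta$ has length $2\tau^4/\sqrt n$. The integral is therefore $O(\tau^5)\sup_{u\in J_\theta}\mathbf E_uR^2$.

Since $\sum_kr_u(k)=0$, the summands of $R$ are centred, and
$$\mathbf E_uR^2=\sum_k r_u(k)^2/\bar N_k.$$
For $k\le10\tau^2$, the uniform component of $G_\theta$ and Markov's inequality give
$$\bar N_k\ge\frac{m}{40u\tau^6}\,\mathbf P\big(\mathrm{Gamma}(k+1,1)\le40u\tau^2\big)=\Omega(m\tau^{-6}).$$
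For $k>10\tau^2$ we have $r_u(k)^2/\bar N_k\le(\beta A)^{-1}\int P_k(u\mu)\,d|H|$. These terms have a negligible sum, because $H$ is supported on $[0,\tau^2]$.

On $J_\theta$ we have $\tilde\nu\le2m$. Combining these bounds with (15),
$$\|\tilde\nu R\|_2^2=O\Big(m^2\cdot\tau^5\cdot\frac{\tau^8}m\cdot\tau\,m^{-1-\beta/(2+3\beta)}\Big)+o(1)=o(1).$$
Together with (20), this proves (17). ∎

### C. Proof of Corollaries 1 and 2

All lower bounds on $\kappa$ and $\Gamma^*$ follow from Theorem 1 and $\mathbf E\widehat M^2\ge(\mathbf E\widehat M)^2$.

For the upper bound on $\kappa$, choose $k$ with $m/\ln m=o(k)$ and $k=o(\min\{m,n\})$. Let $q$ have $k$ symbols of probability $1/n$ and one further atom, so that $\nu_q\sim k/e$. The distribution $p$ from Theorem 2 has $\mathbf E_pN_1\sim\nu_q$. The last term of (6) is of lower order, because $\nu_q\ln m/m\to\infty$. Hence $\kappa(n,m)\le(4\pi^2+\varepsilon+o(1))(\ln m/m)^2$ for every $\varepsilon\in(0,1)$.

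For the second claim of Corollary 1, note that $\kappa(n,m)$ is finite and nonincreasing in $m\ge2$. Suppose that $L=n^2\kappa(n,m)\to\infty$ along a sequence with $m\ge cn\ln n$. Then $n\to\infty$. The size $m'=\lceil n\ln n/\min\{L^{1/4},\ln n\}\rceil$ satisfies (3), and eventually $m'\le m$. Thus $L\le n^2\kappa(n,m')=O(L^{1/2})$, a contradiction.

For Corollary 2(a), apply Theorem 2 to the same $q$ with $k=\lfloor\min\{m,n\}/2\rfloor$, and note that $1/(2e)>1/6$. For (b), fix $c'\in(c,1)$ and let $q$ be uniform on $\lceil n/\ln(1/c')\rceil=o(m)$ symbols. Then $\mathbf E_q\widehat M$ and $\mathbf E_p\widehat M$ both tend to $c'$. Let $c'\downarrow c$ and $\varepsilon\downarrow0$. In both cases the term $C/n^2$ is of lower order by (3). ∎

### D. Proof of Lemma 3

Put $\mathcal L\varphi=v(2\partial\varphi-\varphi^2-\gamma)+2\varphi$, and fix $\gamma'\in(\gamma,\pi^2/4)$. We first arrange $\mathcal L\varphi>0$ on $\mathcal C_1$. Below, a *line* means a line parallel to $\mathbf 1$.

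#### 1) Chords Are Short

If a line meets $\mathcal C_1$, the intersection is compact. Let its first and last points be $(v_-,a,b)$ and $(v_+,a+\ell,b+\ell)$, where $\ell=v_+-v_-$. By Cauchy–Schwarz,
$$\ell\le|b|+|b+\ell|\le\sqrt{v_-a}+\sqrt{v_+(4-a-\ell)}\le\sqrt{(v_-+v_+)(4-\ell)}.$$
If $v_+>0$, then with $\rho=v_-/v_+$ this rearranges to
$$\ell\le2(1+\rho).\tag{21}$$

#### 2) A Solution on Each Chord

Suppose that $v_+>3$. Then (21) forces $\rho>1/5$, so $v_->3/5$. Define $k>0$ by $4k^2=\gamma'+v_-^{-2}$. We have
$$4k^2\ell^2<\pi^2(1+\rho)^2+\frac{(1-\rho)^2}{\rho^2}\le4\pi^2,$$
where the last step uses $(1-\rho)/\rho^2\le20<\pi^2(3+\rho)$. Thus $k\ell<\pi$, and
$$\varphi(v)=2k\tan\Big(k\Big(v-\frac{v_-+v_+}2\Big)\Big)+\frac1v$$
is smooth near $[v_-,v_+]$. On that interval, $2\varphi'+2\varphi/v-\varphi^2=4k^2-v^{-2}\ge\gamma'$.

Suppose instead that $v_+\le3$. The first positive zero $2.404\ldots$ of the Bessel function $J_0$ exceeds $3\pi/4$. So
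$$\varphi_B(v)=\frac\pi2\,\frac{J_1(\pi v/4)}{J_0(\pi v/4)}$$
is smooth, nonnegative and $O(v)$ on $[0,3]$. Bessel's equation gives $2\varphi_B'+2\varphi_B/v-\varphi_B^2=\pi^2/4$. For a small fixed $\eta>0$,
$$\mathcal L(\varphi_B+\eta)=v\big(\pi^2/4-\gamma-2\eta\varphi_B-\eta^2\big)+2\eta>0\quad\text{on }[0,3].$$
Take $\varphi=\eta+\chi(v/v_0)\varphi_B$, where $\chi$ is a smooth cutoff rising from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. On $[0,2v_0]$ we have $\mathcal L\varphi\ge2\eta-O(v_0)$. So $\mathcal L\varphi>0$ on $[0,3]$ for a small fixed $v_0<1/2$, and (i) holds.

#### 3) Gluing

Let $\psi$ be smooth and compactly supported, with
$$\psi(a)=\sqrt{\gamma'}\,\tan\big(\sqrt{\gamma'}\,(a-2)/2\big)\quad\text{near }[0,4].$$
There $2\psi'-\psi^2=\gamma'$. Choose $K_0>1$ such that $\mathcal L\psi>0$ whenever $v\ge K_0$ and $a\in[0,4]$. Put $K=K_0+5$. Using a cutoff in $v$, let $\varphi_\infty$ equal $\eta$ for $v\le v_0$ and $\psi(a)$ for $v\ge1$.

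Lines are parametrized by $(v-a,v-b)\in\mathbb R^2$. Those that meet $\mathcal C_1$ and have $v-a\le K_0$ form a compact set $\mathcal K$, and their chords have $v_+\le K_0+4$. For each line in $\mathcal K$, extend the solution of Step 2 by cutoffs in $v$ to a function on $\mathbb R^3$ satisfying (i) and (ii). By compactness, this function has $\mathcal L\varphi>0$ at all points of $\mathcal C_1$ on nearby lines too.

Choose finitely many such functions $\varphi_i$ whose neighbourhoods cover $\mathcal K$. Choose smooth weights $\chi_i\ge0$, compactly supported in these neighbourhoods, with $\sum\chi_i\le1$ and equality on $\mathcal K$. Set
$$\varphi=\sum_i\chi_i\varphi_i+\Big(1-\sum_i\chi_i\Big)\varphi_\infty .$$
This function satisfies (i) and (ii), and it is bounded with bounded derivatives. The weights are constant on lines, so $\partial\chi_i=0$. Convexity of the square then gives
$$\mathcal L\varphi\ge\sum_i\chi_i\mathcal L\varphi_i+\Big(1-\sum_i\chi_i\Big)\mathcal L\varphi_\infty>0\quad\text{on }\mathcal C_1.$$

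For $v\ge K$ and $a\in[0,4]$, we have $\mathcal L\varphi>0$ regardless of $b$. For $t$ close to $1$, the set $\mathcal C_t\cap\{v\le K\}$ lies in any prescribed neighbourhood of the compact set $\mathcal C_1\cap\{v\le K\}$. Such a $t$ gives (iii). ∎

### E. Proof of Lemma 4

Put $y_j=\pi^2j^2/(4\tau)$ and $w_j=\big(\frac{\sin\pi\beta j}{\pi\beta j}\big)^2$, with $w_0=1$. Define
$$H=\sum_{j\ge1:\ y_j\le\tau^2}(-1)^{j+1}\,\frac{2w_je^{-\beta y_j}}{y_j}\,(\delta_{y_j}-\delta_0).$$
This is a damped version of the alternating interpolation formulas used by M. Riesz and Boas for Bernstein's inequality.

The total mass is zero, and $\int\mu\,d|H|\le2\sum_{j\ge1}w_j=O(1)$. The coefficients with odd $j$ sum to at most $\frac{8\tau}{\pi^2}\cdot\frac{\pi^2}8=\tau$. Those with even $j$ have total modulus at most $\tau/3$, which for large $\tau$ is less than the first coefficient. So the atom at zero is negative, the positive part has mass at most $\tau$, and $\int d|H|\le2\tau$.

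For $|z|\le1$ let
$$\Psi(z)=\int e^{-u(1-z)\mu}dH(\mu)=u(z-1)+\sum_kr_u(k)z^k,$$
and put $\zeta=\beta+u(1-z)$. Then
$$\Psi'(z)=u-u\sum_{j\in\mathbb Z}(-1)^jw_je^{-\zeta y_j}+O(e^{-\beta\tau^2}).$$
We have $w_j=\mathbf Ee^{i\pi jV}$, where $V$ is the sum of two independent uniform variables on $[-\beta,\beta]$. Poisson summation gives
$$\sum_{j\in\mathbb Z}(-1)^jw_je^{-\zeta y_j}=\sqrt{\frac{4\tau}{\pi\zeta}}\ \mathbf E\sum_{j\in\mathbb Z}\exp\Big(-\frac{\tau(2j+1+V)^2}{\zeta}\Big).$$
Here $|2j+1+V|\ge(1-2\beta)|2j+1|$ and $|\zeta|\ge\beta$. The point $\zeta$ lies in the disc with diameter $[0,2u+\beta]$, so $\operatorname{Re}(1/\zeta)\ge1/(2+3\beta)$. Hence $|\Psi'(z)-u|$ obeys the bound in (10).

Since $\Psi(1)=0$, integration along the segment from $1$ to $z$ gives the same bound for $|\Psi(z)-u(z-1)|$. Cauchy's estimate on the unit circle transfers it to every $r_u(k)$. ∎

## V. Conclusion

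For $m\to\infty$ with $m=o(n\ln n)$, knowledge of the alphabet size lowers the risk formula (1) uniformly by $(2\pi\ln m/m)^2\,\mathbf E\widehat M^2$, up to a factor $1+o(1)$, and this coefficient cannot be increased. The gain can exceed the remainder in (1) by an unbounded factor, although it leaves the leading term unchanged. The exact behaviour of $\kappa(n,m)$ for bounded $m$, and for $m$ of order $n\ln n$ or larger, remains open.

## References

[1] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

[2] M. Skorski, "Mean-squared accuracy of Good-Turing estimator," arXiv:2104.07029, 2021.

[3] A. Cohen and H. B. Sackrowitz, "Admissibility of estimators of the probability of unobserved outcomes," *Ann. Inst. Statist. Math.*, vol. 42, 1990.

[4] N. Rajaraman, A. Thangaraj and A. T. Suresh, "Minimax risk for missing mass estimation," *Proc. ISIT*, 2017.

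[5] J. Acharya, Y. Bao, Y. Kang and Z. Sun, "Improved bounds for minimax risk of estimating missing mass," *Proc. ISIT*, 2018.

[6] J. Yi and L. You, "Minimax missing-mass estimation beyond uniformity," arXiv:2612.09184, 2026.

[7] C.-H. Zhang, "Estimation of sums of random variables: Examples and information bounds," *Ann. Statist.*, vol. 33, 2005.

[8] A. Painsky, "Generalized Good-Turing improves missing mass estimation," *J. Amer. Statist. Assoc.*, vol. 118, 2023.

[9] S. Lee and M. Böhme, "How much is unseen depends chiefly on information about the seen," arXiv:2402.05835, 2024.

[10] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[11] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[12] I. M. Johnstone and K. B. MacGibbon, "Minimax estimation of a constrained Poisson vector," *Ann. Statist.*, vol. 20, 1992.

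[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[15] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *Proc. STOC*, 2011.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[17] S. Jana, Y. Polyanskiy and Y. Wu, "Extrapolating the profile of a finite population," arXiv:2005.10561, 2020.

[18] L. F. James, A. Lijoi and I. Prünster, "Posterior analysis for normalized random measures with independent increments," *Scand. J. Statist.*, vol. 36, 2009.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.

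[20] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.
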